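# Reweighted truncation and quasi-optimal HSS approximation in the 2-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchically semiseparable (HSS) approximations are usually built from truncated singular value decompositions of block rows and columns. This is quasi-optimal in the Frobenius norm, but in the 2-norm it can miss the best error by a factor of order $\sqrt n$. We give a deterministic algorithm that, for every $n\times n$ matrix, balanced binary cluster tree and rank $k$, uses polynomially many operations to find an approximation of HSS rank at most $k$ whose 2-norm error is within $O(\sqrt{\log n})$ of the best possible. For leaves of size $O(k)$, a randomized version attains this bound with high probability from $\widetilde O(k^2)$ matrix-vector products and $\widetilde O(nk^3)$ further operations. For the factor $O(\log n)$, only $\widetilde O(k)$ products are needed. The results assume exact arithmetic and extend to $\mathcal H^2$-matrices with a level-wise partition and bounded near field. We also prove that approximating the best error within a factor $1.03$ is NP-hard when $k$ is part of the input.

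## 1. Introduction

Given $A\in\mathbb C^{n\times n}$, a perfectly balanced binary cluster tree $\mathcal T_p$ of depth $p\ge1$, and a rank $1\le k\le n$, we consider the problem

$$
\operatorname{dist}_k(A):=\min\{\|A-H\|_2:\ H\text{ is a }(\mathcal T_p,k)\text{-HSS matrix}\}. \tag{1.1}
$$

Here $H$ is a $(\mathcal T_p,k)$-HSS matrix if, for every cluster, the block row and the block column coupling that cluster with its complement have rank at most $k$. Problem (1.1) arises whenever a matrix is converted to the HSS format or recompressed in it [13, 17]. One example is the divide-and-conquer method of Kressner, Massei, and Robol [11] for Sylvester equations, which recompresses the solution after every low-rank update. The 2-norm is the relevant norm when the approximation is to be applied to vectors or inverted.

The standard approach truncates the singular value decomposition (SVD) of each block row and column, starting at the leaves. By [11, Theorem 4.7], the error is at most $\sqrt{2^{p+2}-4}\,\epsilon$, where $\epsilon$ is the largest $(k+1)$st singular value of these blocks. Since $\epsilon\le\operatorname{dist}_k(A)$, this solves (1.1) within a factor $O(\sqrt{n/k})$ for leaves of size about $k$. To our knowledge, no better factor is available in the literature for an efficient algorithm.

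More is known in other norms. Amsel et al. [1] prove that the same approach is within $O(\sqrt{\log(n/k)})$ of optimal in the Frobenius norm, and they obtain this factor from $O(k\log(n/k))$ matrix-vector products. Frobenius norm results for HODLR and $\mathcal H^2$-matrices appear in [6, 18]. Dewilde and van der Veen [9] treat sequentially semiseparable matrices in the Hankel norm. Börm [5] controls the 2-norm error of $\mathcal H^2$-approximations through local tolerances, with the ranks adapting to those tolerances.

The Frobenius norm results cannot be transferred to (1.1). We show in Section 2 that, for some matrices, every approximation within a factor $\alpha$ of the Frobenius optimum misses the 2-norm optimum by a factor $\sqrt n/(4\alpha)$. The errors of different clusters can align, so their bases have to be chosen jointly. Our main result is that this can be done efficiently and without increasing the rank.

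We work in exact arithmetic and charge $O(b^3)$ operations for a Hermitian eigenvalue problem of order $b$. The notation $\widetilde O$ hides powers of $\log n$. A *product* is a multiplication of $A$ or $A^*$ with a vector.

**Theorem 1.1.** *Let $s$ be the maximum of $2k$ and the leaf sizes of $\mathcal T_p$. There is an absolute constant $C_0$ with the following properties.*

*(a) With probability at least $1-1/n$, a randomized algorithm returns a $(\mathcal T_p,k)$-HSS matrix $H$ with*

$$
\|A-H\|_2\le C_0\sqrt{\log n}\,\operatorname{dist}_k(A), \tag{1.2}
$$

*using $O(s(s+\log n)\log^4n)$ products, no other access to $A$, and $\widetilde O(ns^3)$ further operations.*

*(b) Given the entries of $A$, a deterministic algorithm attains (1.2) with a number of operations polynomial in $n$, uniformly in $k$. If $A$ is Hermitian, $H$ can be chosen Hermitian.*

*(c) Statement (a) holds with $\widetilde O(s)$ products if $\sqrt{\log n}$ is replaced by $\log n$ in (1.2).*

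For polylogarithmic $s$, the cost is thus nearly linear in $n$ whenever products have nearly linear cost. This covers the recompression of HODLR and HSS matrices of polylogarithmic rank.

The algorithm has three ingredients. A weight matrix, shared by all clusters of a level, penalizes directions in which errors accumulate. Each cluster responds with a subspace that is good for this weight and also has a small unweighted error. After several rounds, each cluster selects one of its responses at random. The general tools are the matrix multiplicative weights method [2] and a matrix Chernoff argument [15]. The multilevel structure follows [1, 11, 12].

Section 2 introduces the formats and establishes the negative results. Section 3 treats a single level. Section 4 combines the levels and proves Theorem 1.1, together with its extension to $\mathcal H^2$-matrices. Section 5 gives an application to Sylvester equations, and Section 6 lists open questions.

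## 2. Approximability in the 2-norm

### 2.1. HSS and $\mathcal H^2$-matrices

A possibly rectangular matrix has *depth* $\ell$ if it is partitioned into $2^\ell\times2^\ell$ nonempty blocks. Merging consecutive pairs of block rows and columns gives its partitions on the levels $\ell-1,\dots,0$. The tree $\mathcal T_p$ gives $A$ depth $p\le\log_2n$.

For each level $j$ we fix a symmetric set $\mathcal N_j$ of block positions, called the *near field*. It contains the diagonal and has at most $c$ positions in each block row. We require that the parent of a position in $\mathcal N_j$ belong to $\mathcal N_{j-1}$. Let $\operatorname{off}_j(M)$ be obtained from $M$ by setting the blocks in $\mathcal N_j$ to zero.

**Definition 2.1.** A matrix $H$ of depth $\ell$ has *hierarchical rank* at most $k$ if, for $j=1,\dots,\ell$, every level-$j$ block row and block column of $\operatorname{off}_j(H)$ has rank at most $k$. For $M$ of depth $\ell$, $\operatorname{dist}_k(M)$ denotes the 2-norm distance to this closed set.

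For $c=1$ we recover the HSS format and (1.1). Larger values of $c$ give $\mathcal H^2$-matrices with a level-wise block partition [5]. We track $c$ in error bounds and regard it as a constant in operation counts.

The following observation corresponds to [11, Lemma 4.6] and [1, Lemma 3.4].

**Lemma 2.2.** *Let $M$ have depth $\ell$, let $\operatorname{off}_\ell(D)=0$, and let $U$ be block diagonal, conforming with the rows of $M$, with $U^*U=I$. Then $\operatorname{dist}_k(U^*(M-D))\le\operatorname{dist}_k(M)$. Taking the adjoint, or passing to depth $\ell-1$, does not increase $\operatorname{dist}_k$ either.*

*Proof.* For $j\le\ell$ we have $\operatorname{off}_j(D)=0$, and hence $\operatorname{off}_j(U^*(H-D))=U^*\operatorname{off}_j(H)$. If $H$ is optimal for $M$, then $U^*(H-D)$ has hierarchical rank at most $k$, and its error is $\|U^*(M-H)\|_2\le\|M-H\|_2$. The other claims follow from the definition. ∎

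### 2.2. Three obstructions

In this subsection $c=1$, $p\ge2$, $m=2^{p-1}$, and all leaves have size $b$. Given $b\times b$ matrices $P_i,Q_i$ for $i=1,\dots,m$, we build $A$ as follows. In the rows of leaf $i$, place $P_i$ in the columns of its sibling and $Q_i$ in the columns of the last leaf. All other entries are zero.

Let $Q$ be the matrix obtained by stacking the $Q_i$. Up to zero rows and columns, every HSS block row or column of $A$ is a submatrix of some $[P_i,Q_i]$ or of $Q$. Hence $A$ has HSS rank at most $k$ whenever these matrices have rank at most $k$.

We first show that a larger rank does not repair SVD truncation.

**Proposition 2.3.** *Let $r\ge1$ and $b=r+1$. There is $A$ with $\operatorname{dist}_1(A)\le1$ and the following property. If the range of each leaf HSS block row of $H$ lies in the span of the $r$ dominant left singular vectors of the corresponding block row of $A$, then $\|A-H\|_2\ge\sqrt{n/(12b)}$.*

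*Proof.* For $\gamma\ge1$ take

$$
P_i=\begin{bmatrix}\gamma&0\\1&0\end{bmatrix}\oplus I_{r-1},\qquad Q_i=\gamma e_1e_1^*.
$$

Keeping only the first row of every leaf gives HSS rank one and error one.

The singular values of $[P_i,Q_i]$ are $r-1$ ones and those of $N=\left[\begin{smallmatrix}\gamma&\gamma\\1&0\end{smallmatrix}\right]$. Let $(\sigma,u,v)$ be the smaller singular triplet of $N$. The determinant and trace of $N^*N$ give $\sigma^2\ge1/3$, and the test vector $(1,-1)^*$ gives $\sigma^2\le1/2$. Thus $u$ is the discarded direction.

The equation $\gamma^2v_1+(\gamma^2-\sigma^2)v_2=0$ implies $|v_2|^2\ge1/2$, so $|u^*Ne_2|^2\ge1/6$. All $m$ leaves contribute this amount to the same column of $A-H$. Therefore $\|A-H\|_2^2\ge m/6=n/(12b)$. ∎

For $r=1$ and large $\gamma$, the ratio of the retained to the discarded singular value is arbitrarily large. A singular value gap therefore does not help either.

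**Proposition 2.4.** *Let $b=2$ and $\alpha\ge1$. There is $A$ with $\operatorname{dist}_1(A)\le1$ such that $\|A-H\|_2\ge\sqrt n/(4\alpha)$ for every $(\mathcal T_p,1)$-HSS matrix $H$ whose Frobenius norm error is within a factor $\alpha$ of the best possible.*

*Proof.* Take $P_i=\operatorname{diag}(1,0)$ and $Q_i=\operatorname{diag}(0,\gamma)$ with $\gamma^2=1/(2\alpha^2)$. Deleting all $P_i$ gives HSS rank one and 2-norm error one. Deleting all $Q_i$ gives HSS rank one and Frobenius norm error $\gamma\sqrt m$. Hence $E=A-H$ satisfies $\|E\|_F^2\le m/2$.

The HSS block row of leaf $i$ contains the submatrix $\operatorname{diag}(1,\gamma)$. Let $[x_i,y_i]$ be the corresponding submatrix of $E$. The rank condition on $H$ makes $I-[x_i,y_i/\gamma]$ singular, so $\|x_i\|_2^2+\|y_i\|_2^2/\gamma^2\ge1$. All $y_i$ belong to one column of $E$. Summing over $i$ gives $m\le m/2+\|E\|_2^2/\gamma^2$, and the claim follows from $n=4m$. ∎

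Finally, some loss is unavoidable for efficient algorithms unless P = NP.

**Proposition 2.5.** *Given a rational matrix $A$, a cluster tree and $k$, it is NP-hard to distinguish $\operatorname{dist}_k(A)^2\le2$ from $\operatorname{dist}_k(A)^2>2.16$. In particular, approximating (1.1) within a factor $1.03$ is NP-hard.*

*Proof.* Satisfiability is NP-complete for formulas with three literals per clause in which every literal occurs exactly twice [4]. Given such a formula, index the coordinates of $\mathbb R^k$ by its literals and clauses. Form the following $2\times k$ blocks:

- for each variable $x$, the block with rows $1.4e_x^*$ and $1.4e_{\bar x}^*$;
- for each clause $\kappa$ and each literal $y$ in it, the block with rows $e_y^*$ and $e_\kappa^*$.

Add zero blocks until their number $m$ is a power of two, and call the blocks $R_i$. Set $b=k+1$ and $P_i=0_{2\times2}\oplus100I_{k-1}$. Let $Q_i$ contain $R_i$ in its upper left corner and zeros elsewhere.

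Suppose the formula is satisfiable. In each variable block, delete the row of the false literal. For each clause, choose a true literal and delete the literal row in its block. Delete the clause row in the other two blocks of that clause. The resulting matrix has HSS rank at most $k$. Its error $E$ has $E^*E$ diagonal with entries at most $2$.

Suppose now that the formula is unsatisfiable. Let $H$ be optimal, with error $\epsilon$; we may assume $\epsilon\le2$. Since $b>k$, the HSS block row of $H$ at leaf $i$ has a unit left null vector. Because of $P_i$, its last $k-1$ entries have norm at most $\epsilon/100$. Normalize its first two entries to a unit vector $v_i$. The matrix $Z$ with rows $v_i^*R_i$ then satisfies $0.9996\|Z\|_2^2\le\epsilon^2$.

For each variable, declare false one literal whose entry in the corresponding $v_i$ has squared modulus at least $1/2$. Some clause has three false literals. If each of its three vectors has squared modulus at least $3/4$ in the clause entry, then $\|Z\|_2^2\ge9/4$.

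Otherwise one of them has squared modulus above $1/4$ in the entry of a false literal. Its row of $Z$ and the row of that variable have squared norms $1$ and $1.96$, and their inner product has squared modulus at least $1.96/8$. Their Gram matrix gives

$$
\|Z\|_2^2\ge1.48+\sqrt{0.48^2+0.245}>2.169.
$$

In both cases $\epsilon^2>2.16$. ∎

## 3. Reweighting algorithm for a single level

Let $R$ have at most $n$ rows and columns, and let its block rows $R_1,\dots,R_m$ have heights $s_i\le s$. A *discard projector* for block $i$ is an orthogonal projector $W_i\in\mathbb C^{s_i\times s_i}$ of rank $d_i=\max\{s_i-k,0\}$. Writing $W=W_1\oplus\dots\oplus W_m$, we define

$$
\eta(R)^2:=\min_W\|WR\|_2^2=\min_W\Big\|\sum_iR_i^*W_iR_i\Big\|_2. \tag{3.1}
$$

Throughout, $W^\star$ denotes a minimizer.

The last norm in (3.1) is the maximum of $\sum_i\operatorname{tr}(R_i\rho R_i^*W_i)$ over all weights $\rho\succeq0$ of trace one. For a fixed weight the blocks decouple, and SVD truncation corresponds to a multiple of the identity. Our algorithm adapts the weight.

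### 3.1. Sketches

We say that $\Omega$ *embeds* $Z$ if

$$
ZZ^*\preceq Z\Omega\Omega^*Z^*\preceq2ZZ^*.
$$

It then also embeds $XZ$ for every $X$. The deterministic algorithm uses $\Omega=I$. The randomized algorithm draws a new matrix of the following kind each time a sketch is needed.

**Lemma 3.1.** *Let $Z$ be fixed with rank at most $r$, and let $0<\delta<1$. Let $\Omega$ have $q\ge256(r+\log(2/\delta))$ columns and independent real centered Gaussian entries of variance $3/(2q)$. Then $\Omega$ embeds $Z$ with probability at least $1-\delta$.*

*Proof.* Write $Z=XO$, where $O$ is real with $d\le2r$ orthonormal rows. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $d\times q$ matrix are within $\sqrt d+t$ of $\sqrt q$ [8, Theorem II.13]. For $t^2=2\log(2/\delta)$, this deviation is at most $\sqrt q/8$. Hence $I\preceq O\Omega\Omega^*O^*\preceq2I$. ∎

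### 3.2. Choice of the discarded subspace

A weighted SVD can produce a large error in directions of small weight. The next lemma controls the weighted and the unweighted error together, at the prescribed rank. It is related to trace minimization for Hermitian pencils [10].

For $\Gamma\succeq0$, $K\succ0$ and $\tau>0$, consider the definite eigenvalue problem

$$
\widehat Ix=\mu Kx,\qquad \widehat I:=I-\Gamma/(2\tau).
$$

Let $\mathcal W_d(\Gamma,K,\tau)$ be the orthogonal projector onto the span of $K$-orthonormal eigenvectors for its $d$ largest eigenvalues $\mu_1\ge\dots\ge\mu_d$. For $d=0$ it is zero.

**Lemma 3.2.** *Let $W'$ be any orthogonal projector of rank $d$ with $\|W'\Gamma W'\|_2\le\tau$. Then $W=\mathcal W_d(\Gamma,K,\tau)$ satisfies*

$$
\|W\Gamma W\|_2\le2\tau,\qquad\operatorname{tr}(KW)\le2\operatorname{tr}(KW').
$$

*Proof.* Let $\kappa_1\le\dots\le\kappa_d$ be the eigenvalues of the compression of $K$ to the range of $W'$. On the span of its first $j$ eigenvectors,

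$$
x^*\widehat Ix\ge\tfrac12x^*x\ge x^*Kx/(2\kappa_j).
$$

The Courant–Fischer theorem gives $\mu_j\ge1/(2\kappa_j)>0$.

Let $X$ contain the eigenvectors defining $W$, so that $X^*KX=I$ and $X^*\widehat IX=\operatorname{diag}(\mu_j)$. Then $\widehat I$ is positive definite on the range of $X$, which proves the first claim. Since $\widehat I\preceq I$ and $W=X(X^*X)^{-1}X^*$,

$$
\operatorname{tr}(KW)=\operatorname{tr}\big((X^*X)^{-1}\big)\le\sum_j\mu_j^{-1}\le2\sum_j\kappa_j=2\operatorname{tr}(KW').\qquad∎
$$

### 3.3. Updating the weight

Set

$$
L=2\lceil1+\log n\rceil,\qquad T=4sL^2,\qquad\beta=\frac{L}{96T},\qquad f(x)=\sum_{j=0}^{2L}\frac{(x/2)^j}{j!}.
$$

Markov's inequality for a Poisson variable of mean $x/2$ gives $f(x)\ge\frac34e^{x/2}$ on $[0,L]$. Thus

$$
\tfrac12e^x\le f(x)^2\le e^x,\qquad0\le x\le L. \tag{3.2}
$$

Below, $\lambda_j$ denotes the $j$th largest eigenvalue, or zero if the matrix has order less than $j$.

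**Algorithm 1** (Reweighted truncation of $R$).

1. Take a sketch $\Omega$. Set $\Gamma_i=R_i\Omega\Omega^*R_i^*$ and $\tau=\tau_0:=\max_i\lambda_{k+1}(\Gamma_i)$.
2. If $\tau_0=0$, return $\tau=0$ and, for each $i$, a list $\mathcal L_i$ consisting of one discard projector that annihilates $\Gamma_i$.
3. Set $G_i=G_i^0:=\frac1m(\tau_0I+\Gamma_i)^{-1}$, and let all lists $\mathcal L_i$ be empty.
4. Repeat the following round $T$ times.
   - (a) With $S=\sum_iR_i^*G_iR_i$ and a new sketch $\Omega$, compute $Z=f(S)\Omega$ and
     $$K_i=\frac{R_iZZ^*R_i^*}{\|Z\|_F^2}+\frac{\tau_0}{n}I.$$
   - (b) Set $W_i=\mathcal W_{d_i}(\Gamma_i,K_i,\tau)$. While $\sum_i\operatorname{tr}(K_iW_i)>6\tau$, double $\tau$ and recompute all $W_i$.
   - (c) Let $\theta_i$ be the largest number in $[0,\beta]$ with $\theta_iW_i/\tau\preceq G_i/L$. Add $\theta_iW_i/\tau$ to $G_i$. If $\theta_i=\beta$, append $W_i$ to $\mathcal L_i$.
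5. Return $\tau$ and the lists.

The restriction in step 4(c) keeps the change of $S$ small even when the errors of all blocks align. It adapts the multiplicative increments of width-independent packing algorithms [14, 19]. A determinant argument, as in online row sampling [7], will show that each block is restricted in only a limited number of rounds.

**Theorem 3.3.** *Suppose that the sketch in step 1 embeds every $R_i$, and that each sketch in step 4(a) embeds every $R_if(S)$ and every row of $f(S)$. Then Algorithm 1 doubles $\tau$ at most $\log_2(4m)$ times. It returns $\tau\le4\eta(R)^2$ and nonempty lists such that*

$$
\|W_iR_i\|_2^2\le2\tau\quad(W_i\in\mathcal L_i),\qquad\sum_iR_i^*\overline W_iR_i\preceq192\tau I, \tag{3.3}
$$

*where $\overline W_i$ is the mean of the entries of $\mathcal L_i$.*

*Proof.* Write $\eta=\eta(R)$. From

$$
\max_i\sigma_{k+1}(R_i)^2\le\eta^2\le\sum_i\sigma_{k+1}(R_i)^2
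$$

we obtain $\tau_0\le2\eta^2$ and $\eta^2\le m\tau_0$. The case $\tau_0=0$ is immediate, so let $\tau_0>0$.

Since $\tau\ge\lambda_{k+1}(\Gamma_i)$, a projector $W'$ as in Lemma 3.2 always exists. Every projector computed in step 4(b) therefore satisfies

$$
\|W_iR_i\|_2^2\le\|W_i\Gamma_iW_i\|_2\le2\tau. \tag{3.4}
$$

As $\tau$ never decreases, this proves the first part of (3.3).

*Bounds on $\tau$ and $S$.* We prove by induction that after $t\le T$ rounds,

$$
\tau\le4\eta^2,\qquad\log\operatorname{tr}e^S\le L/2+48\beta t\le L. \tag{3.5}
$$

Initially $R_i^*G_i^0R_i\preceq I/m$, so $S\preceq I$ and (3.5) holds.

Suppose that (3.5) holds at the start of a round. Then $0\preceq S\preceq LI$. Put $\rho=e^S/\operatorname{tr}e^S$. By (3.2) and the embedding assumptions, the numerator and denominator in step 4(a) are within a factor two of $R_ie^SR_i^*$ and $\operatorname{tr}e^S$, respectively. Hence

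$$
\tfrac14R_i\rho R_i^*\preceq K_i\preceq4R_i\rho R_i^*+\tfrac{\tau_0}nI. \tag{3.6}
$$

If $\tau\ge2\eta^2$, then $\|W_i^\star\Gamma_iW_i^\star\|_2\le\tau$, and Lemma 3.2 gives

$$
\sum_i\operatorname{tr}(K_iW_i)\le2\sum_i\operatorname{tr}(K_iW_i^\star)\le2(4\eta^2+\tau_0)\le6\tau.
$$

Thus $\tau$ is doubled only when $\tau<2\eta^2$. It follows that $\tau\le4\eta^2\le4m\tau_0$, which also bounds the total number of doublings.

The round adds $\Delta=\sum_i\theta_iR_i^*W_iR_i/\tau$ to $S$. Step 4(c) ensures $0\preceq\Delta\preceq S/L\preceq I$, and hence $e^\Delta\preceq I+2\Delta$. Step 4(b) and (3.6) give $\operatorname{tr}(\rho\Delta)\le24\beta$. By the Golden–Thompson inequality,

$$
\operatorname{tr}e^{S+\Delta}\le\operatorname{tr}(e^Se^\Delta)\le(1+48\beta)\operatorname{tr}e^S.
$$

This completes the induction.

*Length of the lists.* By (3.4), $\|(\tau I+\Gamma_i)^{1/2}W_i\|_2^2\le3\tau$. Therefore

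$$
W_i/\tau\preceq3(\tau I+\Gamma_i)^{-1}\preceq3mG_i^0.
$$

Since $m\le n\le e^{L/2}$, the final matrix $G_i$ satisfies

$$
G_i\preceq(1+3m\beta T)G_i^0=(1+mL/32)G_i^0\preceq e^LG_i^0.
$$

The nondecreasing quantity $\log\det G_i$ thus grows by at most $sL$ in total.

In a round with $\theta_i<\beta$, the matrix $G_i^{-1/2}(\theta_iW_i/\tau)G_i^{-1/2}$ has the eigenvalue $1/L$ before the update. Such a round increases $\log\det G_i$ by at least $\log(1+1/L)\ge1/(2L)$. There are at most $2sL^2=T/2$ of these rounds, so $\mathcal L_i$ has at least $T/2$ entries.

*The means.* For the final values of $\tau$ and $G_i$, we have $G_i\succeq(\beta/\tau)\sum_{W_i\in\mathcal L_i}W_i$. Consequently

$$
\overline W_i\preceq\frac{2\tau}{\beta T}G_i=\frac{192\tau}{L}G_i.
$$

Together with $S\preceq LI$, this proves the second part of (3.3). ∎

## 4. A multilevel approach

### 4.1. Removing the near field

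Let $M$ have depth $\ell$, with blocks of size at most $s\times s$. Products with $M$ do not directly provide products with $\operatorname{off}_\ell(M)$. We therefore estimate the near field by a pseudoinverse formula of the type used by Levitt and Martinsson [12].

Let $J_i$ consist of the rows of the identity indexed by the near-field columns of the block row $M_i$. Given a sketch $\Omega$, define $D$ through its block rows

$$
D_i=M_i\Omega\,(J_i\Omega)^\dagger J_i. \tag{4.1}
$$

Then $\operatorname{off}_\ell(D)=0$. For $\Omega=I$ we have $M-D=\operatorname{off}_\ell(M)$. For a random sketch, $D$ may be far from the true near field, but the following bound is all we need.

**Lemma 4.1.** *If $\Omega$ embeds $\left[\begin{smallmatrix}M_i\\J_i\end{smallmatrix}\right]$ for every $i$, then $\eta(M-D)\le4\sqrt c\,\operatorname{dist}_k(M)$.*

*Proof.* Put $\Omega_i=J_i\Omega$ and $F_i=M_i(I-J_i^*J_i)$. The assumption implies that $\Omega$ embeds $F_i$ and that $\Omega_i\Omega_i^*\succeq I$. Thus $\Omega_i\Omega_i^\dagger=I$, $\|\Omega_i^\dagger\|_2\le1$, and

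$$
M_i-D_i=F_i-F_i\Omega\Omega_i^\dagger J_i.
$$

Let $H$ be optimal for $M$, and set $E=M-H$ and $\epsilon=\|E\|_2$. Choose a discard projector $W_i$ that annihilates block row $i$ of $\operatorname{off}_\ell(H)$. Then $W_iF_i=W_iE_i(I-J_i^*J_i)$ has norm at most $\epsilon$, and

$$
W_i(M_i-D_i)=W_iE_i-N_iJ_i,\qquad N_i:=W_iE_iJ_i^*+W_iF_i\Omega\Omega_i^\dagger.
$$

Here $\|N_i\|_2\le(1+\sqrt2)\epsilon$. Since $\sum_iJ_i^*J_i\preceq cI$, the matrix with block rows $N_iJ_i$ has norm at most $(1+\sqrt2)\sqrt c\,\epsilon$. Adding $\|WE\|_2\le\epsilon$ proves the claim. ∎

### 4.2. Selecting from the lists

We use the following consequence of Lieb's concavity theorem [15, Corollary 3.3]. For a fixed Hermitian matrix $\Sigma$ and a random Hermitian matrix $Y$,

$$
\mathbb E\operatorname{tr}e^{\Sigma+Y}\le\operatorname{tr}\exp(\Sigma+\log\mathbb Ee^Y). \tag{4.2}
$$

The deterministic part of the next lemma is the method of pessimistic estimators [16].

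**Lemma 4.2.** *Let $Y_1,\dots,Y_m$ be drawn independently and uniformly from finite lists. Suppose $0\preceq Y_i\preceq I$ and $\sum_i\mathbb EY_i\preceq\mu I$. Then, for every Hermitian $\Sigma$,*

$$
\mathbb E\operatorname{tr}\exp\Big(\Sigma+\sum_iY_i\Big)\le e^{2\mu}\operatorname{tr}e^\Sigma.
$$

*An outcome satisfying the same bound can be found by evaluating one trace exponential per list entry.*

*Proof.* Set

$$
\Psi_j=\operatorname{tr}\exp\Big(\Sigma+\sum_{i\le j}Y_i+2\sum_{i>j}\mathbb EY_i\Big).
$$

We have $\log\mathbb Ee^{Y_j}\preceq\mathbb Ee^{Y_j}-I\preceq2\mathbb EY_j$. By (4.2) and the monotonicity of the trace exponential, the mean of $\Psi_j$ over $Y_j$ is at most $\Psi_{j-1}$. Moreover, $\Psi_0\le e^{2\mu}\operatorname{tr}e^\Sigma$. For the last claim, choose each $Y_j$ in turn to minimize $\Psi_j$. ∎

### 4.3. The algorithm and its error

A *half step* applied to a matrix $M$ consists of four operations.

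1. Compute $D$ by (4.1) and set $R=M-D$.
2. Run Algorithm 1 on $R$.
3. Draw $W_i$ uniformly from $\mathcal L_i$, independently for each $i$.
4. Form a block diagonal $U$ with orthonormal columns such that $I-UU^*=W$.

It returns $(D,R,U)$. Each block of $U$ has at most $k$ columns.

**Algorithm 2** (Approximation of hierarchical rank $k$).

1. Set $A^{(p)}=A$.
2. For $\ell=p,\dots,1$:
   - Apply a half step to $A^{(\ell)}$, giving $(D^{(\ell)},R^{(\ell)},U^{(\ell)})$.
   - Apply a half step to $R^{(\ell)*}U^{(\ell)}$, giving $(\widetilde D^{(\ell)},\widetilde R^{(\ell)},V^{(\ell)})$.
   - Set $A^{(\ell-1)}=\widetilde R^{(\ell)*}V^{(\ell)}$, regarded as a matrix of depth $\ell-1$.
3. Form $H^{(0)}=A^{(0)}$ explicitly. Return $H=H^{(p)}$ in the factored form

$$
H^{(\ell)}=D^{(\ell)}+U^{(\ell)}\widetilde D^{(\ell)*}+U^{(\ell)}H^{(\ell-1)}V^{(\ell)*}. \tag{4.3}
$$

All block sizes stay at most $s$. Apart from $A^{(0)}$, the matrices $A^{(\ell)}$, $R^{(\ell)}$ and $\widetilde R^{(\ell)}$ are only applied to vectors.

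The output has hierarchical rank at most $k$. Indeed, the first two terms of (4.3) lie in the near field, so

$$
\operatorname{off}_j(H^{(\ell)})=U^{(\ell)}\operatorname{off}_j(H^{(\ell-1)})V^{(\ell)*},\qquad j\le\ell,
$$

where $H^{(\ell-1)}$ carries its partition before merging. For $j=\ell$, the rank bound follows from the block widths of $U^{(\ell)}$ and $V^{(\ell)}$. For $j<\ell$, it follows by induction.

Theorem 3.3 and Lemma 4.1 require $O(pTn)$ embeddings in total. Each concerns a matrix of rank at most $(c+1)s$ that is determined before its sketch is drawn. By Lemma 3.1, we can choose $q=O(s+\log n)$ so that all embeddings hold with probability at least $1-1/(4n)$.

**Theorem 4.3.** *Let $\bar\tau$ be the largest value of $\tau$ returned during Algorithm 2. With probability at least $1-3/(4n)$, all embeddings hold and*

$$
\|A-H\|_2\le4\sqrt{\bar\tau\,(96p+\log(2n))},\qquad\bar\tau\le64c\operatorname{dist}_k(A)^2. \tag{4.4}
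$$

*If $\Omega=I$ is used throughout and the projectors are selected as in Lemma 4.2, then (4.4) always holds.*

*Proof.* By Lemma 2.2, every input $M$ of a half step satisfies $\operatorname{dist}_k(M)\le\operatorname{dist}_k(A)$, regardless of the earlier choices. Lemma 4.1 and Theorem 3.3 then give the bound on $\bar\tau$.

*Splitting the error.* Put $W^{(\ell)}=I-U^{(\ell)}U^{(\ell)*}$ and $\widetilde W^{(\ell)}=I-V^{(\ell)}V^{(\ell)*}$. Omitting the superscript $(\ell)$ on these factors and on the outputs of the half steps, we have

$$
A^{(\ell)}=D+WR+UU^*R,\qquad U^*R=\widetilde D^*+A^{(\ell-1)}V^*+\widetilde R^*\widetilde W.
$$

Subtracting (4.3) yields

$$
A^{(\ell)}-H^{(\ell)}=WR+U(\widetilde W\widetilde R)^*+U(A^{(\ell-1)}-H^{(\ell-1)})V^*.
$$

Define the isometries $\mathbf U_\ell=U^{(p)}\cdots U^{(\ell+1)}$ and $\mathbf V_\ell=V^{(p)}\cdots V^{(\ell+1)}$, with $\mathbf U_p=\mathbf V_p=I$. Then $A-H=E+\widetilde E^*$, where

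$$
E=\sum_{\ell=1}^p\mathbf U_\ell W^{(\ell)}R^{(\ell)}\mathbf V_\ell^*,\qquad
\widetilde E=\sum_{\ell=1}^p\mathbf V_\ell\widetilde W^{(\ell)}\widetilde R^{(\ell)}\mathbf U_{\ell-1}^*.
$$

Since $W^{(\ell)}U^{(\ell)}=0$ and $\widetilde W^{(\ell)}V^{(\ell)}=0$, the terms of each sum have mutually orthogonal ranges, as in [5, 11]. Therefore

$$
\begin{aligned}
E^*E&=\sum_{\ell,i}\mathbf V_\ell R_i^{(\ell)*}W_i^{(\ell)}R_i^{(\ell)}\mathbf V_\ell^*,\\
\widetilde E^*\widetilde E&=\sum_{\ell,i}\mathbf U_{\ell-1}\widetilde R_i^{(\ell)*}\widetilde W_i^{(\ell)}\widetilde R_i^{(\ell)}\mathbf U_{\ell-1}^*.
\end{aligned} \tag{4.5}
$$

*Bounding the sums.* We use one potential across all levels, so that the logarithmic loss from sampling is incurred only once. At any point of the run, let $\Sigma$ be the part of the first sum in (4.5) selected so far. Let $\tau'$ be the largest $\tau$ returned so far, and put

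$$
\Phi=\operatorname{tr}\exp(\Sigma/(2\tau')).
$$

While $\tau'=0$ we have $\Sigma=0$, and we set $\Phi=n$. If an embedding fails, we freeze $\Phi$ at its current value.

An increase of $\tau'$ cannot increase $\Phi$, because $\Sigma\succeq0$. When $W^{(\ell)}$ is drawn, the lists, $\tau'$ and $\mathbf V_\ell$ are already fixed. By (3.3), the new terms of $\Sigma/(2\tau')$ satisfy Lemma 4.2 with $\mu=96$. Conditioning on the past at each of the $p$ draws gives $\mathbb E\Phi\le ne^{192p}$ at the end.

By Markov's inequality, $\Phi\le4n^2e^{192p}$ except with probability $1/(4n)$. If this bound and all embeddings hold, then

$$
\|E\|_2^2\le2\bar\tau\log\Phi\le4\bar\tau(96p+\log(2n)).
$$

The same argument applies to $\widetilde E$, since $\mathbf U_{\ell-1}$ is fixed before $\widetilde W^{(\ell)}$ is drawn. A union bound and the triangle inequality prove (4.4).

In the deterministic version, $\Sigma$ and $\tau'$ are known at each selection. The selection rule of Lemma 4.2 keeps both potentials at most $ne^{192p}$. ∎

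The second inequality in (4.4) also provides a computable lower bound on the optimal error.

### 4.4. Complexity and the Hermitian case

*Proof of Theorem 1.1(a) and (b).* The error bound follows from Theorem 4.3 with $c=1$ and $p\le\log_2n$.

Applying an intermediate matrix or its adjoint to a vector requires one product and $O(nsp)$ further operations. A round of Algorithm 1 uses $O(Lq)$ such applications. The $2p$ half steps therefore use

$$
O(pTLq)=O(s(s+\log n)\log^4n)
$$

products and $\widetilde O(ns^3)$ accompanying operations. This includes (4.1) and the at most $2k$ products needed for $A^{(0)}$.

Forming the $K_i$, solving the eigenvalue problems and finding the $\theta_i$ costs $O(nsq+ns^2)$ per round or doubling. The total is again $\widetilde O(ns^3)$. This proves (a).

The deterministic version evaluates $O(nT)$ trace exponentials of order $n$, and its other steps also have polynomial cost.

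If $A$ is Hermitian and $\Omega=I$, omit the second half step and set $V^{(\ell)}=U^{(\ell)}$ and $\widetilde D^{(\ell)}=0$. Then $A^{(\ell-1)}=U^*RU$, and all $A^{(\ell)}$, $R^{(\ell)}$ and $H^{(\ell)}$ are Hermitian. The bound on $E$ is unchanged. From $R-UU^*RUU^*=WR+RW-WRW$ we obtain

$$
A-H=E+E^*-\sum_\ell\Pi_\ell E\Pi_\ell,\qquad\Pi_\ell=\mathbf U_\ell W^{(\ell)}\mathbf U_\ell^*.
$$

The $\Pi_\ell$ are mutually orthogonal projectors, so $\|A-H\|_2\le3\|E\|_2$. This proves (b). ∎

### 4.5. Reducing the number of products

To save products, we first compute an approximation of slightly larger rank and then recompress it. For the first stage, a simpler reweighting scheme suffices.

Set $t=\lceil\log n\rceil$ and $\nu=2t+1$, and start from $W_i=I$. In each round, let $S=R^*WR$, take a new sketch, and form

$$
K_i=(W_iR_iS^t\Omega)(W_iR_iS^t\Omega)^*.
$$

Regard $K_i$ as an operator on the range of $W_i$, and remove $k$ dominant eigenvectors from this range. If its dimension is at most $k$, remove all of it. In the first round, replace $S^t$ by $I$. Perform $1+\lceil\nu\log\nu\rceil$ rounds.

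**Lemma 4.4.** *Suppose that each sketch embeds the matrices $W_iR_iS^t$ to which it is applied. Then the final projectors satisfy*

$$
\dim\ker W_i\le r:=k(1+\lceil\nu\log\nu\rceil),\qquad\|WR\|_2^2\le6\eta(R)^2.
$$

*Proof.* The dimension bound is clear. Write $\eta=\eta(R)$, and mark quantities after a round by $+$. Since $(I-W_i^\star)R_iS^t$ has rank at most $k$,

$$
\|W_i^+R_iS^t\|_F^2\le\sum_{j>k}\lambda_j(K_i)\le2\sum_{j>k}\sigma_j(W_iR_iS^t)^2\le2\|W_i^\star R_iS^t\|_F^2.
$$

Summing over $i$ gives $\operatorname{tr}(S_+S^{\nu-1})\le2\eta^2\operatorname{tr}S^{\nu-1}$. For the first round, the same argument gives $\operatorname{tr}S_+\le2n\eta^2$. This settles the case $\eta=0$.

We have $0\preceq S_+\preceq S$. If $u$ is a unit eigenvector of $S_+$ with eigenvalue $\lambda$, Jensen's inequality yields $u^*S^{\nu-1}u\ge(u^*Su)^{\nu-1}\ge\lambda^{\nu-1}$. Together with Hölder's inequality, this gives

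$$
\operatorname{tr}S_+^\nu\le\operatorname{tr}(S_+S^{\nu-1})\le2\eta^2n^{1/\nu}(\operatorname{tr}S^\nu)^{1-1/\nu}.
$$

Hence $y=(\operatorname{tr}S^\nu/n)^{1/\nu}/(2\eta^2)$ satisfies $y_+\le y^{1-1/\nu}$. After the first round $y\le n$, so at the end $y\le n^{1/\nu}$. It follows that $\|S\|_2\le2\eta^2n^{2/\nu}\le2e\eta^2$. ∎

*Proof of Theorem 1.1(c).* Run Algorithm 2 with this scheme in place of Algorithm 1 and the random selection. Block sizes are at most $\max\{s,2r\}=\widetilde O(s)$. Sketches with $\widetilde O(s)$ columns therefore make all embeddings hold with probability at least $1-1/(4n)$. The run uses $\widetilde O(s)$ products and $\widetilde O(ns^2)$ further operations.

Lemmas 2.2 and 4.1 still apply with comparison rank $k$, and (4.5) is unchanged. By Lemma 4.4, each level contributes at most $96c\operatorname{dist}_k(A)^2$ to the norm of either sum. The output $\widehat A$ thus satisfies

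$$
\|A-\widehat A\|_2\le20\sqrt{cp}\,\operatorname{dist}_k(A),\qquad
\operatorname{dist}_k(\widehat A)\le(1+20\sqrt{cp})\operatorname{dist}_k(A).
$$

Now apply the original Algorithm 2 to $\widehat A$. Its factored form can be applied to a vector in $\widetilde O(ns)$ operations, without access to $A$. Theorem 4.3 and the triangle inequality give the error $O(c\log n)\operatorname{dist}_k(A)$. The total failure probability is at most $1/n$. ∎

These proofs apply to every fixed $c$. Theorem 1.1 therefore also holds for the $\mathcal H^2$ formats of Section 2.1, with the factors $O(\sqrt{c\log n})$ and $O(c\log n)$.

## 5. Application to linear matrix equations

For Sylvester equations with HSS coefficients, [11] gives a priori bounds on the HSS rank needed to approximate the solution. Theorem 1.1 gives a guarantee relative to the best approximation of the particular solution at hand.

**Corollary 5.1.** *Let $AX+XB=C$, where $A,B\in\mathbb C^{n\times n}$ are Hermitian with spectra in $[a,b]$, $0<a<b$. Let $0<\epsilon<1$ and $h=\log(4b/a)\log(n/\epsilon)$. With probability at least $1-1/n$, one can compute a $(\mathcal T_p,k)$-HSS matrix $H$ with*

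$$
\|X-H\|_2\le C_0\sqrt{\log n}\,\operatorname{dist}_k(X)+\epsilon\|X\|_2.
$$

*This requires $\widetilde O(s^2h)$ shifted solves with $A$ and $B$, as many multiplications of $C$ or $C^*$ with a vector, and $\widetilde O(ns^2(s+h))$ further operations.*

*Proof.* For shifts $\xi_j>0$, put $g_j(z)=(z-\xi_j)/(z+\xi_j)$ and consider the ADI iterates

$$
X_0=0,\qquad X_j=g_j(A)X_{j-1}g_j(B)+2\xi_j(A+\xi_jI)^{-1}C(B+\xi_jI)^{-1}.
$$

They satisfy $X-X_j=g_j(A)(X-X_{j-1})g_j(B)$. For $t$ optimal Zolotarev shifts, [3] gives

$$
\max_{z\in[a,b]}\prod_{j=1}^t|g_j(z)|^2\le4\exp\Big(-\frac{\pi^2t}{\log(4b/a)}\Big).
$$

Hence $\|X-X_t\|_2\le\epsilon\|X\|_2/(1+C_0\sqrt{\log n})$ for some $t=O(h)$.

The recursion applies $X_t$ or $X_t^*$ to a vector with $O(t)$ shifted solves, multiplications by $C$ or $C^*$, and vector operations. Apply Theorem 1.1(a) to $X_t$, and use $\operatorname{dist}_k(X_t)\le\operatorname{dist}_k(X)+\|X-X_t\|_2$. ∎

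## 6. Concluding remarks

We have reduced the factor lost by HSS compression in the 2-norm from order $\sqrt{n/k}$ to $O(\sqrt{\log n})$, with no increase in rank. For polylogarithmic ranks and leaf sizes, the cost is nearly linear in $n$ whenever the cost of a product is.

Several questions remain open. There is a gap between the hardness factor $1.03$ and our upper bound, and we do not claim that $\sqrt{\log n}$ is optimal. We have also not established this factor with $\widetilde O(k)$ products. Finally, the constants in (4.4) and in the number of rounds are large, and we have carried out neither a rounding error analysis nor numerical experiments. The practical benefit of a few rounds of reweighting is still to be determined.
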